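# The 98% and 1.44 bounds for stationary nested lot-sizing with submodular ordering costs are best possible unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-of-two rounding approximates lot-sizing on an acyclic network with monotone submodular ordering costs and a variable base period within $1/(\sqrt2\ln 2)\approx1.02$. With resource constraints the factor is $1/\ln2\approx1.44$. We prove that, unless P = NP, neither constant can be lowered for the problem of finding the best stationary nested policy, where the joint cost is paid at every epoch at which an order is placed. This holds even when the ordering cost is an explicit sum of family setup costs.

## 1 Introduction

We study lot-sizing for a set $N$ of products with constant demand rates. The products are the nodes of an acyclic network with arc set $A$, where $(i,j)\in A$ means that $i$ is consumed in making $j$. A *stationary* policy orders product $i$ at times $0,T_i,2T_i,\dots$, and incurs holding cost $H_iT_i$ per unit time. It is *nested* if $T_i$ is an integer multiple of $T_j$ for every arc $(i,j)$.

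Whenever a set $S$ of products is ordered, a monotone submodular cost $K(S)$ is paid. For lower bounds it suffices to consider *family costs*. Here a list of sets $F\subseteq N$ with charges $K_F\ge0$ is given, and $K(S)=\sum_{F\cap S\ne\emptyset}K_F$. Let $\varphi(F)$ be the long-run number of epochs per unit time at which some member of $F$ is ordered. The problem is

$$
(P_{SUB})\qquad Z=\min\ G(T)=\sum_F K_F\,\varphi(F)+\sum_{i\in N}H_iT_i
$$
$$
T_i/T_j\in\{1,2,\dots\}\ \text{ for }(i,j)\in A,\qquad T_i/T_L\in\{1,2,\dots\}\ \text{ for } i\in N .
$$

The base period $T_L>0$ is a variable unless we say otherwise. Problem $(P_{RC})$ adds resource constraints $\sum_j a_{ij}/T_j\le A_i$ with nonnegative data.

The usual convex relaxation asks only that $T_i\ge T_j$ on each arc, and replaces $\varphi(F)$ by $1/\min_{i\in F}T_i$. This replacement is exact for power-of-two policies and is a lower bound otherwise. Our results concern the cost $G$ actually incurred. Write $Z_R$ for the value of the relaxation. Two guarantees are known.

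1. For $(P_{SUB})$, rounding the relaxed solution gives a power-of-two policy of cost at most $\gamma_1Z_R$, where $\gamma_1=1/(\sqrt2\ln2)=1.0201\ldots$ This is the 98% bound of Roundy [6, 7], proved for submodular costs by Federgruen, Queyranne and Zheng [2].
2. For $(P_{RC})$, rounding gives a power-of-two policy of cost at most $\gamma_2Z_R$, where $\gamma_2=1/\ln2=1.4426\ldots$ Roundy [8] proved this for separable costs, and Teo and Bertsimas [13, Theorem 12] for submodular costs.

Teo and Bertsimas obtain both bounds from one randomized rounding scheme. They also show that, with a fixed base period, allowing intervals $3\cdot2^kT_L$ improves on powers of two. This suggests asking whether $\gamma_1$ and $\gamma_2$ can be improved by using further primes or stronger relaxations.

For the classical joint replenishment problem, which has a single joint setup cost, they can. Segev gave an approximation scheme [10], and a ratio below $\gamma_2$ under resource constraints [11]. The hardness results we know for these constant-demand models concern exact optimization: see Schulz and Telha [9], Cohen-Hillel and Yedidsion [1], and Tuisov and Yedidsion [14]. They do not exclude an approximation scheme for either of our problems. Neither do examples in which the relaxation has a large gap.

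Our results are the following.

1. For every $\varepsilon>0$, it is NP-hard to approximate $(P_{SUB})$ within $\gamma_1-\varepsilon$.
2. For every $\varepsilon>0$, it is NP-hard to approximate $(P_{RC})$ within $\gamma_2-\varepsilon$. This holds even if each resource is used by one product and the number of resources depends only on $\varepsilon$.
3. Both lower bounds remain valid for a fixed base period, although there they need not be tight.

Thus $\gamma_1$ and $\gamma_2$ are the exact approximation thresholds of the two variable base period problems. The proofs use stationarity, nestedness and joint costs. We make no claim about dynamic policies or about separable ordering costs.

Section 2 constructs a network on which the relaxation is exact, but where every policy that noticeably beats powers of two has a huge ratio between the lcm and the gcd of its intervals. Section 3 turns a system of linear equations into family costs that allow such a ratio if the system is nearly satisfiable, and make it expensive if the system is far from satisfiable. Section 4 combines the two.

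## 2 Nested policies on the divisibility lattice

Throughout, $\log$ is to base 2 and $a_+=\max(a,0)$. For positive reals, $x\mid x'$ means that $x'/x$ is an integer. For an integer $h$, let $\langle x\rangle_h$ be the unique number $2^kx$, $k\in\mathbb Z$, in $[2^h,2^{h+1})$.

A finite set of positive reals with rational ratios has a gcd and an lcm. Its *spread* is $\log(\mathrm{lcm}/\gcd)$. The spread of a pair defines the metric
$$d(x,x')=\sum_{p\text{ prime}}|v_p(x/x')|\log p,$$
where $v_p$ is the exponent of $p$. Arguing one prime at a time shows that the spread of a set is at most the total $d$-length of any connected graph on it.

We treat the two problems together, through the loss functions
$$
c_1(\rho)=\tfrac12(\rho+1/\rho),\qquad c_2(\rho)=\begin{cases}\rho&\text{if }\rho\ge1,\\ \infty&\text{if }\rho<1.\end{cases}
$$
Here $\rho$ is the ratio of an order interval to its ideal value. Let $(c,\gamma)$ stand for either $(c_1,\gamma_1)$ or $(c_2,\gamma_2)$, and put $\hat c(\rho)=\min_{k\in\mathbb Z}c(2^k\rho)$. Then
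$$c\ge\hat c\ge1,\qquad\int_0^1\hat c(2^\theta)\,d\theta=\gamma .$$

### 2.1 The price of an odd factor

Consider a serial system whose ideal intervals double at each stage. We show that every odd factor used by a nested policy forces a loss in excess of $\hat c$.

**Lemma 1.** *Let $\rho_0,\dots,\rho_n>0$. Suppose that $2\rho_{j+1}/\rho_j$ is an integer for each $j<n$, and let $o_j$ be its odd part. Then*
$$\sum_{j=0}^n\big(c(\rho_j)-\hat c(\rho_j)\big)\ \ge\ (\gamma-1)\sum_{j<n}\log o_j-2 .$$

**Proof:** Call step $j$ *large* if $o_j\ge5$. After discarding the steps with $o_j=1$, call a maximal sequence of consecutive steps with $o_j=3$ a *run*. The number of runs is at most one more than the number of large steps. Up to powers of two, the values $\rho_j$ along a run are $\rho,3\rho,9\rho,\dots$ for some $\rho$. We show that the surplus of a large step covers the deficit of a run.

*Case (1): $c=c_1$.* Put $\kappa=(\ln 2)/\sqrt2$, so that $\gamma_1-1<0.0411\,\kappa$. For $\rho\ge\sqrt2$,
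$$c(\rho)-\hat c(\rho)\ge c(\rho)-c(\rho/2)=\tfrac1{\sqrt2}\sinh\ln\tfrac{\rho}{\sqrt2}\ge\kappa\,(\log\rho-\tfrac12).$$
By symmetry, $c(\rho)-\hat c(\rho)\ge\kappa(|\log\rho|-\frac12)_+$ for all $\rho$. Let $\theta_j=-\frac12-\log\rho_j$. The left side of the lemma is then at least $\kappa\sum_{j<n}\chi_j$, where
$$\chi_j=(\theta_j)_++(-1-\theta_{j+1})_+\ \ge\ (\theta_j)_++(\log o_j-2-\theta_j)_+ .$$
A large step therefore has $\chi_j\ge\log o_j-2\ge0.0411\log o_j+0.22$.

Let $\alpha=\log3-1=0.58496\ldots$, and let $s$ be the function of period 1 with $s(\theta)=(\min(\theta,\alpha-\theta))_+$ on $[0,1]$. If $o_j=3$, then $\chi_j$ is at least the distance from $\theta_j$ to $[\alpha-1,0]$, and hence at least $s(\theta_j)$.

The function $\theta\mapsto\sum_{i<k}s(\theta-i\alpha)$ is concave between consecutive points at which some argument is $0$ or $\alpha$ modulo 1. Its minimum is therefore a sum of $k$ consecutive terms of the sequence $s(i\alpha)$ that includes $i=0$ or $i=1$. For $i=-4,\dots,5$ these terms are
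$$0,\ \sigma',\ 0,\ \sigma,\ 0,\ 0,\ \sigma,\ 0,\ \sigma',\ 0,\qquad \sigma=2\alpha-1>0.169,\quad\sigma'=2-3\alpha>\sigma .$$
So three consecutive steps of a run contribute at least $\sigma$, and five contribute at least $2\sigma>5\cdot0.066$. Cutting a run of length $k$ into groups of five and a remainder shows that it contributes at least $0.066k-0.132$. Since $0.066>0.0411\log3$ and $0.22>0.132$,
$$\sum_j\chi_j\ge0.0411\sum_j\log o_j-0.132 .$$

*Case (2): $c=c_2$.* We may assume that all $\rho_j\ge1$. Put $r_j=\hat c(\rho_j)=\langle\rho_j\rangle_0$. Since $\rho_{j+1}\ge r_jo_j/2$,
$$\rho_{j+1}-r_{j+1}\ge r_j(o_j/2-1)+(r_j-r_{j+1}).$$
If $o_j=1$ we use instead $\rho_{j+1}-r_{j+1}\ge0=r_j-r_{j+1}$. By telescoping, the left side of the lemma is at least
$$\sum_{j:\,o_j\ge3}r_j(o_j/2-1)-1 .$$
A large step contributes at least $o_j/2-1\ge(\gamma_2-1)\log o_j+0.47$. For runs, we claim that
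$$\sum_{i<k}\big(\langle3^i\rho\rangle_0-1.404\big)\ge-0.7\qquad\text{for all }\rho>0,\ k\ge0.\tag{1}$$
Given (1), a run of length $k$ contributes at least $0.702k-0.35$. As $0.702>(\gamma_2-1)\log3$ and $0.47>0.35$, the lemma follows.

To prove (1), define
$$U_a=\sum_{i=1}^a\big(\langle3^i\rangle_0-1.404\big),\qquad V_a=\sum_{i=1}^a\big(\langle3^{-i}\rangle_0-1.404\big).$$
The first values, rounded down, are as follows.

| $a$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $U_a$ | .09 | −.19 | .10 | −.04 | .45 | .47 | .14 | .33 | .13 | .53 | | |
| $V_a$ | −.08 | .30 | .08 | .26 | −.09 | −.09 | .37 | .22 | .48 | .19 | .26 | .83 |

We use induction on $k$, the case $k=0$ being trivial. Divide $\rho$ by the smallest of the $k$ numbers $\langle3^i\rho\rangle_0$. No term of (1) increases, and one of these numbers becomes 1. The sum in (1) is thus at least $-0.404+U_a+V_b$ for some $a,b\ge0$ with $a+b=k-1$.

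The induction hypothesis gives $U_a\ge U_{10}-0.7$ if $a>10$, and $V_b\ge V_{12}-0.7$ if $b>12$. Together with the table, this gives $U_a\ge-0.19$ and $V_b\ge-0.1$ in all cases, which proves (1). ∎

### 2.2 A lower bound for policies of small spread

> **Construction A.** Let $B\ge3$, $L$ and $M$ be positive integers. Let $W$ be the set of integers $\prod p^{a_p}$, where $p$ ranges over the odd primes up to $B$ and $0\le a_p<L$. The *block* is
> $$D=\{\langle w\rangle_h:\ w\in W,\ 0\le h<M\}.$$
> A policy $T:D\to(0,\infty)$ is nested if $x\mid x'$ implies $T_x\mid T_{x'}$. Its *loss* is $|D|^{-1}\sum_{x\in D}c(T_x/x)$.

The policy $T_x=x$ is nested and has loss 1, but its spread grows with $L$. Power-of-two rounding has spread about $M$ and expected loss $\gamma$. The next theorem says that nothing better is possible with spread about $M$.

**Theorem 2.** *For every $\varepsilon>0$ there are $B$, $\delta>0$ and $M_0$ with the following property. If $M\ge M_0$ and $M/\delta\le L\le M^2$, then every nested policy on $D$ of spread at most $(1+\delta)M$ has loss at least $\gamma-\varepsilon$.*

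**Proof:** The number $\log3$ is irrational, and $\theta\mapsto\hat c(2^\theta)$ is periodic and Riemann integrable. Weyl's equidistribution theorem holds uniformly in the starting point, so there is a constant $C$ such that
$$\sum_{i<k}\big(\hat c(3^{-i}\rho)-1\big)\ge(\gamma-1-\varepsilon/4)k-C\qquad\text{for all }\rho,k.\tag{2}$$
Choose $B$ with $6C/\log B\le\varepsilon/4$, and then $\delta<1/2$ with $(2B+1)\delta\le\varepsilon/4$.

Put $\rho_x=T_x/x$. We may assume that the loss is at most 2. Then $|\log\rho_x|\le\lambda:=\log(4|D|)$ for every $x$. Since $|D|=M|W|\le M^{2B}$, we have $\lambda=O(\log M)$.

Let $g$ and $gn^*$ be the gcd and lcm of the intervals. Then $T_x=gn_x$ for integers $n_x\mid n^*$, and $\log n^*\le(1+\delta)M\le 2M$. Factor
$$n^*=2^aQR,\qquad n_x=2^{a_x}Q_xR_x,$$
where $Q,Q_x$ contain the odd primes up to $B$, and $R,R_x$ contain the primes above $B$. We derive one bound that increases with $Q$ and one that decreases with $Q$.

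*Step 1: the sum of $c-\hat c$.* Fix $w\in W$ and consider $\langle w\rangle_0,\dots,\langle w\rangle_{M-1}$. The ratio of the last interval to the first is a divisor of $n^*$ whose logarithm is at least $M-1-2\lambda$. The complementary divisor has logarithm at most $\delta M+1+2\lambda$. So the odd part of the ratio has logarithm at least $\log Q-\delta M-1-2\lambda$. Applying Lemma 1 for each $w$, and using $\gamma-1<1$, we get
$$\sum_{x\in D}\big(c(\rho_x)-\hat c(\rho_x)\big)\ge|W|\big[(\gamma-1)\log Q-\delta M-2\lambda-3\big].\tag{3}$$

*Step 2: the sum of $\hat c-1$.* Let $D'$ consist of the points $\langle w\rangle_h\in D$ with $h<\lfloor M-\log Q\rfloor$ and with all exponents of $w$ below $L-2M$. This set may be empty. In any case
$$|D'|\ge|W|\,(M-\log Q-1-2B\delta M).\tag{4}$$

If $z\in D'$ and $f$ is an integer divisor of $Q$, then $zf\in D$. Since $T$ is nested, $f\mapsto Q_{zf}$ is a monotone map on the lattice of divisors of $Q$. As in Tarski's theorem [12], iterating it from $f=1$ leads to a fixed point $f(z)$. Comparing the two iterations term by term shows that $z\mid z'$ implies $f(z)\mid f(z')$.

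Put $x(z)=zf(z)$. This map from $D'$ to $D$ preserves divisibility. It is injective, because $z=x(z)/Q_{x(z)}$. Moreover, the small odd primes of $n_{x(z)}$ cancel against $f(z)$:
$$\hat c(\rho_{x(z)})=\hat c\big(gR_{x(z)}/z\big).\tag{5}$$

Partition $D'$ into maximal progressions $z,3z,9z,\dots$ The first term of a progression is either below 3 or has $v_3(z)=0$. So there are at most $2|W|+|W|M/L\le3|W|$ progressions.

Along each progression, the numbers $R_{x(z)}$ form a chain of divisors of $R$, so they change at most $2M/\log B$ times. Cut the progressions at these changes. This leaves at most $3|W|(1+2M/\log B)$ pieces, and by (5), inequality (2) applies to each piece. Since $\hat c\ge1$ outside the image of $D'$,
$$\sum_{x\in D}\big(\hat c(\rho_x)-1\big)\ge(\gamma-1)|D'|-\tfrac\varepsilon2|D|-3C|W|.\tag{6}$$

Add (3) and (6), substitute (4), and divide by $|D|=M|W|$. The terms in $\log Q$ cancel, and the loss is at least
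$$\gamma-\frac\varepsilon2-(2B+1)\delta-\frac{2\lambda+3C+4}{M}.$$
This is at least $\gamma-\varepsilon$ for large $M$. ∎

## 3 Joint ordering costs and linear equations

By a *system modulo $q$* we mean a set of equations $e$ of the form $\xi_1+\xi_2+\xi_3\equiv a_e\pmod q$, with positive rational weights $\pi_e$ that sum to 1. The terms $\xi_1,\xi_2,\xi_3$ are three distinct variables, each with a sign. The *value* of the system is the largest total weight that one assignment can satisfy.

**Theorem 3 (Håstad [4]).** *For every prime $q$ and every $\beta>0$, it is NP-hard to distinguish systems modulo $q$ of value at least $1-\beta$ from systems of value at most $1/q+\beta$.*

For a variable $v$, let $\pi_v$ be one third of the total weight of the equations containing $v$. Thus $\sum_v\pi_v=1$.

> **Construction B.** Let a system modulo $q$, an integer $m\ge2$, a scale $Y=2^h$ and two products $u,u'$ be given. The *link* from $u$ to $u'$ is built as follows.
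>
> *Products.* Each equation $e$ has a *ladder*. It consists of *terminals* $(e,0),\dots,(e,m)$ and, for each $j<m$, a *connector* with arcs to $(e,j)$ and $(e,j+1)$. Here $(e,0)=u$ and $(e,m)=u'$. All other products are new.
>
> *Families.* For $j<m$, label terminal $(e,j)$ with the assignment to the three variables of $e$ for which
> $$(\xi_1,\xi_2,\xi_3)\equiv\big(j,\ \lfloor j/q\rfloor,\ a_e-j-\lfloor j/q\rfloor\big).$$
> This assignment satisfies $e$. Family $F_0$ consists of all labelled terminals. For a variable $v$ and a residue $a$, family $F_{v,a}$ consists of the terminals with a label that sets $v=a$.
>
> *Cost.* The cost of the link is
> $$\Gamma(T)=\frac1m\Big[\sum_e\pi_e\sum_{i\in\text{ladder }e}c_1(T_i/Y)+Y\varphi(F_0)+\sum_{v,a}\pi_vY\varphi(F_{v,a})\Big].$$

Each term $c_1(T_i/Y)$ is a holding cost plus the ordering cost of a singleton family. So $\Gamma$ has the form allowed in $(P_{SUB})$. The next two lemmas show that the value of the system determines how expensive it is for $T_u$ and $T_{u'}$ to be far apart in the metric $d$.

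**Lemma 4.** *Let $r\le B$ be an odd prime and let $m\ge B^{q^2}$. Suppose that the system has value at least $1-B^{-q^2}$. If $T_u\in[Y,2Y)$ and $T_{u'}=\langle r^mT_u\rangle_h$, then these intervals extend to a nested policy on the link with $\Gamma\le14B$.*

**Proof:** Put $y_\tau=\langle r^\tau T_u\rangle_h$ for $\tau\in\mathbb Z$. If $\tau\le\tau'$, then $r^{\tau'-\tau}y_\tau$ is a common multiple of $y_\tau$ and $y_{\tau'}$. Each terminal will receive some $y_\tau$. Each connector receives this common multiple of its two terminals, so its term $c_1$ is at most $2B^{\tau'-\tau}$.

Fix an optimal assignment. Suppose that it satisfies $e$, with term values $\xi_1^*,\xi_2^*,\xi_3^*\in\{0,\dots,q-1\}$. Put $b_e=\xi_1^*+q\xi_2^*$, and give $(e,j)$ the interval $y_{j-b_e}$ for $0<j<m$. If $e$ is not satisfied, give $(e,j)$ the interval $y_{q^2\lfloor j/q^2\rfloor}$ instead. The indices of consecutive terminals always differ by at most $q^2$. On a satisfied ladder they differ by 1, except at the two ends.

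The ladders contribute to $m\Gamma$ as follows:

- the terminals contribute at most $2(m+1)\le4m$;
- the connectors of satisfied ladders contribute at most $2Bm+4B^{q^2}\le(2B+4)m$;
- the other connectors contribute at most $B^{-q^2}\cdot2B^{q^2}m=2m$.

For the families, note that $Y\varphi(F)$ is at most the number of distinct indices $\tau$ used in $F$. Labelled terminals use only indices with $-q^2<\tau<m$, and there are at most $2m$ of these.

At most $m/q^2+1$ of these indices are multiples of $q^2$. Together they contribute at most $q(m/q^2+1)\le2m$ through the families $F_{v,a}$. Any other index $\tau$ is used only on satisfied ladders, at $j=\tau+b_e$. The label there has term values
$$\big(\xi_1^*+\tau,\ \ \xi_2^*+\lfloor\tau/q\rfloor+\iota,\ \ \xi_3^*-\tau-\lfloor\tau/q\rfloor-\iota\big),\qquad\iota\in\{0,1\}.$$
So the label of a variable $v$ differs from its value in the optimal assignment by plus or minus one of five numbers that depend only on $\tau$. Hence, for each $v$, the index $\tau$ occurs in at most ten families $F_{v,a}$.

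Including $F_0$, the families contribute at most $2m+11\cdot2m=24m$. Altogether $\Gamma\le2B+34\le14B$. ∎

**Lemma 5.** *For every $\eta>0$ there is a $q_0$ with the following property. If $q\ge q_0$ and the system has value at most $2/q$, then for every $m$ and $Y$, every nested policy on the link satisfies*
$$d(T_u,T_{u'})\le\eta\,m\,\Gamma(T).$$

**Proof:** Let $\Lambda\ge3$ be an integer, to be chosen below. A *step* of a ladder consists of a connector and its two terminals. Let $\mu$ be the largest value of $\max(T_i/Y,\,Y/T_i)$ among these three products. The connector's interval is an integer multiple of each terminal's interval, by a factor at most $\mu^2$. The two terminals are therefore at distance at most $4\log\mu$. Call the step *short* if $\mu\le\Lambda$, and *long* otherwise.

Let $\ell_e$ be the total $d$-length of the long steps of ladder $e$. We have $\mu\le2c_1(T_i/Y)$ for some product $i$ of the step, and each product lies in at most two steps of a ladder. Since $(\log\mu)/\mu$ decreases for $\mu\ge3$,
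$$\sum_e\pi_e\ell_e\le\frac{16\log\Lambda}{\Lambda}\,m\Gamma.\tag{7}$$

The link is connected, so all its intervals are rational multiples of $T_u$. Define the *colour* of such a number $y$ to be the vector $(v_p(y/T_u))_{p\le\Lambda^2}$. Call a labelled terminal *active* if its interval is at most $\Lambda Y$. Let $N_e$ be the number of colours among the active terminals of ladder $e$. We claim that
$$d(T_u,T_{u'})\le\ell_e+4N_e\log\Lambda.\tag{8}$$

To see this, write $d=d'+d''$, where $d'$ collects the primes up to $\Lambda^2$. Short steps have $d''=0$. So $d''(T_u,T_{u'})$ is at most the $d''$-length of the long steps. The distance $d'$ depends only on colours. View the ladder as a walk on colours and erase its loops. The remaining steps start at distinct colours, and a short step starts at an active terminal. Thus at most $N_e$ short steps remain, and the triangle inequality gives (8).

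Next we show that colours are expensive. Suppose that a family contains an active terminal with interval $y$. Consider the epochs $ky$, where $k$ has no prime factor up to $\Lambda^2$. They all have the colour of $y$, and their frequency is
$$\frac1y\prod_{p\le\Lambda^2}\Big(1-\frac1p\Big)\ge\frac1{\Lambda Y}\prod_{n=2}^{\Lambda^2}\Big(1-\frac1n\Big)=\frac1{\Lambda^3Y}.$$
Different colours give disjoint sets of epochs. So for $F=F_0$ and for each $F=F_{v,a}$,
$$Y\varphi(F)\ge\Lambda^{-3}\cdot\#\{\text{colours of active terminals in }F\}.\tag{9}$$

For each colour $\zeta$ of an active terminal, let $S_\zeta(v)$ be the set of residues $a$ such that $F_{v,a}$ has an active terminal of colour $\zeta$. Put $s_\zeta=\sum_v\pi_v|S_\zeta(v)|$. By (9),
$$\sum_\zeta(1+s_\zeta)\le\Lambda^3m\Gamma.\tag{10}$$

Finally, one colour cannot serve many ladders cheaply. We use the standard device of decoding short lists at random, as in [5]. Let $w_\zeta$ be the weight of the equations whose ladder has an active terminal of colour $\zeta$.

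By Markov's inequality, the equations containing a variable with $|S_\zeta(v)|>q^{1/4}$ have weight at most $3q^{-1/4}s_\zeta$. Assign each variable an independent uniform element of $S_\zeta(v)$, or any value if the list is empty. Every other equation counted by $w_\zeta$ is then satisfied with probability at least $q^{-3/4}$. These equations therefore have weight at most $q^{3/4}\cdot2/q$. Hence $w_\zeta\le3q^{-1/4}(1+s_\zeta)$, and by (10),
$$\sum_e\pi_eN_e=\sum_\zeta w_\zeta\le3q^{-1/4}\Lambda^3m\Gamma .$$

Averaging (8) over $e$ and using (7), we obtain
$$d(T_u,T_{u'})\le\Big(\frac{16\log\Lambda}{\Lambda}+\frac{12\Lambda^3\log\Lambda}{q^{1/4}}\Big)m\Gamma .$$
Choose $\Lambda$, and then $q_0$, so that each term in parentheses is at most $\eta/2$. ∎

## 4 Tight lower bounds for the variable base period model

We now use links to control the spread of a policy on the block. Fix a rational $\varepsilon\in(0,1)$, and take $B,\delta,M_0$ from Theorem 2. Let $\Pi$ be the product of the odd primes up to $B$, and fix an integer $t\ge(2\lceil\log\Pi\rceil+4)/\delta$.

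> **Construction C.** Let a system modulo $q$ and an integer $m$ be given. Put $M=tm$, $L=t^2m$ and $\Delta=m\lceil\log\Pi\rceil$.
>
> *Block.* Create one product for each point of the block $D$.
>
> *Anchors.* Let $W_0$ be the set of integers $\prod_{p\mid\Pi}p^{ma_p}$ with $0\le a_p\le t^2$. For each $w\in W_0$, create a *lower anchor* $\langle w\rangle_{-\Delta}$ and an *upper anchor* $\langle w\rangle_{M+\Delta}$. Among block points and anchors, include the arc $(x',x)$ whenever $x\mid x'$ and $x\ne x'$.
>
> *Links.* For $h\in\{-\Delta,M+\Delta\}$, each prime $r\mid\Pi$, and each pair $w,\,r^mw\in W_0$, add a link of scale $2^h$ from $\langle w\rangle_h$ to $\langle r^mw\rangle_h$. Let $J$ be the number of links, and put $\omega=\varepsilon/(14BJ)$.
>
> *Cost.*
> $$G(T)=\frac1{|D|}\sum_{x\in D}c(T_x/x)+\omega\sum_{\text{links}}\Gamma(T).$$

The network is acyclic, since divisibility is a partial order, no arc enters a connector, and no arc leaves a new terminal. For $c=c_1$ we obtain an instance of $(P_{SUB})$. For $c=c_2$ we obtain an instance of $(P_{RC})$, in which block product $x$ has holding coefficient $1/(x|D|)$ and resource constraint $x/T_x\le1$.

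The number $J$, and hence $\omega$, does not depend on $q$ or $m$. We may therefore choose a prime $q\ge\max(q_0,3)$ from Lemma 5 with $\eta=\omega/2$. We then choose $m\ge\max(M_0,B^{q^2})$ with $2^m\ge4m/\omega$. All these parameters depend only on $\varepsilon$, so the construction takes polynomial time.

**Theorem 6.** *If the system has value at least $1-B^{-q^2}$, then the instance of Construction C has a feasible policy with $G(T)\le1+\varepsilon$. If the system has value at most $2/q$, then every feasible policy has $G(T)\ge\gamma-\varepsilon$.*

**Proof:** In the first case, set $T_x=x$ for every block point and anchor, and extend this policy to each link by Lemma 4. All intervals are rational, so there is a base period. The cost is at most $1+14BJ\omega=1+\varepsilon$.

In the second case, we may assume that $G(T)\le2$, so that $\sum_{\text{links}}\Gamma\le2/\omega$. By Lemma 5, the distances $d(T_u,T_{u'})$ over all links sum to at most $\eta m\cdot2/\omega=m$. The links connect all the lower anchors, so their intervals have spread at most $m$. The same holds for the upper anchors.

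An anchor $u$ on a link of scale $Y$ has $c_1(T_u/Y)\le m\Gamma\le2m/\omega$. Hence $2^{-m}\le T_u/Y\le2^m$. It follows that the intervals of the lower anchors have gcd at least $2^{-\Delta-2m}$, and those of the upper anchors have lcm at most $2^{M+\Delta+2m}$.

Let $x=\langle w\rangle_h\in D$. Round the exponents of $w$ down and up to multiples of $m$. This gives $w^-,w^+\in W_0$ with $w^-\mid w\mid w^+$, and both quotients are at most $2^\Delta$.

The number $xw^-/w$ is at least $2^{-\Delta}$ and differs from $w^-$ by a power of two. It is therefore a multiple of the lower anchor $\langle w^-\rangle_{-\Delta}$, and so is $x$. In the same way, $xw^+/w<2^{M+\Delta}$ divides the upper anchor $\langle w^+\rangle_{M+\Delta}$, and so does $x$.

Since $T$ is nested, every $T_x$ with $x\in D$ is a multiple of the above gcd and a divisor of the above lcm. The spread of $T$ on $D$ is thus at most
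$$M+2\Delta+4m\le(1+\delta)M .$$
Also $M/\delta\le L\le M^2$. By Theorem 2, the block alone costs at least $\gamma-\varepsilon$. ∎

**Theorem 7.** *Unless P = NP, no polynomial-time algorithm approximates $(P_{SUB})$ within a constant smaller than $1/(\sqrt2\ln2)$, or $(P_{RC})$ within a constant smaller than $1/\ln2$. This holds for explicit family costs, whether the algorithm must estimate the optimal cost or return a stationary nested policy with rational intervals.*

**Proof:** Apply Theorem 3 with $\beta=B^{-q^2}\le1/q$, and then Theorem 6. It is NP-hard to distinguish $Z\le1+\varepsilon$ from $Z\ge\gamma-\varepsilon$. Since $\varepsilon$ is arbitrary, this proves the claim about estimating $Z$.

For an algorithm that returns a policy, one more argument is needed, because $\varphi(F)$ may be hard to evaluate. Let $G^-\le G$ be obtained by replacing each $Y\varphi(F_0)$ and $Y\varphi(F_{v,a})$ by the right side of (9). As $\Lambda$ is a constant, $G^-(T)$ can be computed in polynomial time.

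The proof of Lemma 5 uses these frequencies only through (9). Consequently the second part of Theorem 6 holds for $G^-$ as well. Now suppose that an algorithm has ratio less than $(\gamma-\varepsilon)/(1+\varepsilon)$. Its output satisfies $G^-(T)<\gamma-\varepsilon$ in the first case of Theorem 6, and cannot do so in the second. This test distinguishes the two cases. ∎

The guarantees quoted in Section 1 match Theorem 7, up to the arbitrarily small error made in solving the convex relaxation.

## 5 Extensions

The same instances give three further results.

1. **Fixed base period.** The policy in the first part of Theorem 6 takes its intervals from a finite set of rationals that depends only on $\varepsilon$. Prescribe any common divisor of this set as $T_L$. The first part of the theorem remains valid, and the second holds because fewer policies are feasible. So both lower bounds hold for a fixed base period. For $(P_{SUB})$, the threshold then lies between $\gamma_1$ and the known bound $3/(2\sqrt2)\approx1.061$ (see [3, 13]). We do not determine it.

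2. **Randomized algorithms.** Suppose that a randomized polynomial-time algorithm returns a feasible policy with expected ratio at most some constant below $\gamma$. For small $\varepsilon$, Markov's inequality shows that its output passes the test $G^-(T)<\gamma-\varepsilon$ with constant probability in the first case of Theorem 6. It never passes in the second case. Hence Algorithms B and F of Teo and Bertsimas [13] have the best possible expected ratios for $(P_{SUB})$ and $(P_{RC})$, unless NP = RP.

3. **Recognizing a good relaxation.** Every instance of Construction C has $1\le Z_R\le1+\varepsilon$. The lower bound comes from the block. For the upper bound, take $T_x=x$ on the block and anchors, $Y$ on the other terminals, and $2Y$ on the connectors. Each link then has relaxed cost at most $6+(q+1)/m\le14B$. It is therefore NP-hard to distinguish instances where $Z/Z_R$ is arbitrarily close to 1 from instances where it is arbitrarily close to its worst possible value $\gamma$.

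## References

1. T. Cohen-Hillel and L. Yedidsion. The periodic joint replenishment problem is strongly NP-hard, *Mathematics of Operations Research*, 43, 2018.
2. A. Federgruen, M. Queyranne and Y.S. Zheng. Simple power-of-two policies are close to optimal in a general class of production/distribution networks with general joint setup costs, *Mathematics of Operations Research*, 17, 951–963, 1992.
3. A. Federgruen and Y.S. Zheng. Efficient algorithms for finding optimal power-of-two policies for production/distribution systems with general joint setup costs, *Operations Research*, 43, 458–470, 1995.
4. J. Håstad. Some optimal inapproximability results, *Journal of the ACM*, 48, 798–859, 2001.
5. C. Lund and M. Yannakakis. On the hardness of approximating minimization problems, *Journal of the ACM*, 41, 960–981, 1994.
6. R.O. Roundy. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems, *Management Science*, 31, 1416–1430, 1985.
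7. R.O. Roundy. A 98%-effective lot-sizing rule for a multi-product, multi-stage production/inventory system, *Mathematics of Operations Research*, 11, 699–727, 1986.
8. R.O. Roundy. Rounding off to powers of two in continuous relaxations of capacitated lot sizing problems, *Management Science*, 35, 1433–1442, 1989.
9. A.S. Schulz and C. Telha. Approximation algorithms and hardness results for the joint replenishment problem with constant demands, *Proc. ESA*, 628–639, 2011.
10. D. Segev. The continuous-time joint replenishment problem: ε-optimal policies via pairwise alignment, Preprint, 2023.
11. D. Segev. Improved approximation guarantees for joint replenishment in continuous time, Preprint, 2024.
12. A. Tarski. A lattice-theoretical fixpoint theorem and its applications, *Pacific Journal of Mathematics*, 5, 285–309, 1955.
13. C.P. Teo and D. Bertsimas. Improved randomized approximation algorithms for lot-sizing problems, *Proc. 5th IPCO Conference*, 359–373, 1996. Journal version: Multistage lot sizing problems via randomized rounding, *Operations Research*, 49, 599–608, 2001.
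14. A. Tuisov and L. Yedidsion. The continuous joint replenishment problem is strongly NP-hard, arXiv:2006.05310, 2020.
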